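# Every Local Minimum Attains the Minimax Rate in Semi-Random Noisy and One-Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-random matrix completion, each entry of a rank-$r$ matrix of dimension $d$ is revealed with probability $p$, and an adversary then reveals further entries. Gao, Chen, and Cheng (2026) bound the error of all local minima of a reweighted factorized objective, for noisy and one-bit observations. Their squared error decays like $(pd)^{-1/2}$ and does not vanish with the noise. They also need the curvature of the loss to vary by a factor below $18/17$.

We remove these three restrictions. Our preprocessing still sees only the observation pattern, but our objective has wider factors and auxiliary variables. For any curvature ratio and any noise level $\nu$, every local minimum has squared error $O(r\nu^2/(pd))$. This is the minimax rate, with no logarithmic loss and no additive term. It holds once $pd$ exceeds a polynomial in the rank, incoherence, condition number, curvature ratio and $\log d$. For one-bit observations, $pd\gtrsim\log^3d$ suffices.

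## 1 INTRODUCTION

Let $M^\star\in\mathbb R^{d_1\times d_2}$ be $\beta$-incoherent, with nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. Put $d=\max(d_1,d_2)$ and $\kappa=\sigma_1/\sigma_r$. We wish to estimate $M^\star$ from measurements on a set $\Omega$ that contains a hidden uniform sample of rate $p$ and is otherwise adversarial. The extra entries carry valid information, but they can create bad local minima (Cheng and Ge, 2018). Two kinds of measurement are of particular interest.

**Noisy Matrix Completion.** We see $M^\star_{ij}+N_{ij}$, where the $N_{ij}$ are independent, centered and sub-exponential at scale $\nu/d$. The loss is quadratic.

**One-Bit Matrix Completion.** We see a random sign whose bias is a known function of $M^\star_{ij}$ (Davenport et al., 2014). The loss is the negative log-likelihood.

Gao, Chen, and Cheng (2026, Theorem 3) treat both models at once. For losses with curvature ratio below $18/17$, they bound every local minimum of a reweighted objective by

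$$\|UV^\top-M^\star\|_F^2=O\Big(\sqrt{\tfrac{\log d}{pd}}\,\big(\beta^2r^2\sigma_1^2+r\nu^2\log d\big)\Big).\tag{1}$$

Without an adversary, the optimal error has order $r\nu^2/(pd)$. The ratio of (1) to this rate is unbounded both as $pd$ grows and as $\nu\to0$. We therefore ask:

*Can all local minima of a factorized objective be statistically optimal against a semi-random adversary?*

### 1.1 Our Contributions

Let $L$ be the curvature ratio of the loss, and let $\nu/d$ bound the sub-exponential norm of its derivative at the truth.

**Theorem 1** (Informal, see Theorems 2 and 3)**.** *Suppose $pd\ge\mathrm{poly}(\beta,r,\kappa,L,\log d)$. For every $\nu>0$ there is an explicit objective, with factors of width $O((L+\log d)\beta r\kappa)$ and a preprocessing step that sees only $\Omega$, such that with high probability every local minimum satisfies*

$$\|UV^\top-M^\star\|_F^2=O\Big(\frac{r\nu^2}{pd}\Big).$$

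- **Optimal error.** The bound is proportional to the noise variance. It matches the lower bound for uniform sampling (Remark 2).
- **Arbitrary curvature.** The ratio $L$ affects the width and the sampling rate but not the error. For logistic one-bit data, $L<18/17$ forces all logits to be smaller than $0.49$ in magnitude. We allow any bounded logits.
- **A bound free of the condition number.** If only $pd\gtrsim\log^3d$, width $r+O((L+\log d)\sqrt{pd})$ gives error $O(r(\nu^2+\beta^2r^2\sigma_1^2)/(pd))$. This improves on (1) whenever $pd\ge r^2$, which includes the range $pd\gtrsim r^4\log^3d$ of the corollaries of Gao et al.

These results concern a modified objective, not the width-$r$ objective of Gao et al. For small noise, the polynomial in Theorem 1 has large exponents. As in their work, we describe the local minima and do not bound the time needed to find one.

### 1.2 Technical Overview

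**Preprocessing and its limits.** The preprocessing finds weights that are spectrally close to the all-ones matrix. Erasing a whole row of weights preserves this property up to a constant. Spectral closeness therefore leaves room for a few *deficient* rows and columns, on which the loss lacks curvature. Their error can be as large as the signal.

**A guard term.** We give each row and column a scale variable and penalize a high power of each residual relative to its scale. Optimality in the scales controls every observed residual, including those in the hidden sample. It also bounds the row sums of the penalty's Hessian, however many entries the adversary adds. This brings the error on deficient rows down to the noise level of a single measurement.

**Movable weights.** The minimax rate requires averaging the noise on those rows too. We make the weights optimization variables and penalize rows that are deficient for the current factors. The weights then depend on the noise. An entropy-like penalty keeps them close in $\ell_1$ to reference weights that do not, and the guard converts this closeness into a bound on the loss.

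**Wide factors.** Averaging the second-order condition over $k$ directions divides the effect of the Hessian by $k$. This handles both the curvature ratio and the guard. A concave spectral penalty suppresses the surplus columns without shrinking the signal.

### 1.3 Related Work

**Matrix Completion.** For uniform sampling, noisy recovery is analyzed by Negahban and Wainwright (2012) and Chen et al. (2020). Benign landscapes are established by Ge et al. (2017), Zhang et al. (2018) and Chen and Li (2019). Cai et al. (2026) and Hariri (2026) give nonconvex algorithms for exact, uniformly sampled entries at near-optimal and optimal sampling rates, respectively. For noisy non-uniform sampling, Chen et al. (2026) obtain minimax rates when the sampling probabilities are comparable.

**Semi-Random Model.** Spectral reweighting is due to Cheng and Ge (2018), and (1) is the result closest to ours. Kelner et al. (2024) reach high accuracy in nearly linear time against a non-adaptive adversary, by reweighting according to the current residuals. Our guard has a similar purpose. Their guarantee concerns one algorithm, and its entrywise error scales with the largest noise entry.

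**Techniques.** Wider factors are known to improve the landscape under global curvature or restricted isometry assumptions (R. Y. Zhang, 2022; McRae and Zhang, 2026), which entrywise sampling does not satisfy. Our averaging over directions follows Mei et al. (2017). The spectral penalty and its use adapt C.-H. Zhang (2010) and Loh and Wainwright (2015). Optimizing a scale jointly with a fit goes back to Huber (1981). Expansion (12) is in the style of Cheng and Ge (2018) and Chen and Li (2019).

## 2 PRELIMINARIES

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The Hadamard product is $\circ$, the all-ones matrix is $J$, and $\|E\|_W^2=\sum W_{ij}E_{ij}^2$. The positive part of a number or a symmetric matrix is $(\cdot)_+$.

Rows and columns together form $n=d_1+d_2$ *vertices*. A sum over $j\sim i$ runs over all vertices on the side opposite to $i$, and $B_{ij}$ is the entry joining $i$ and $j$. *Line sums* are row and column sums. The letter $C$ denotes absolute constants that may change between uses and do not depend on the constants $C_0,C_\star$ below. We assume $d\ge2$.

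For matrices $B,B',F,F'$ with rows $b_i,b_i',f_j,f_j'$, we have

$$\|(BF^\top)\circ(B'F'^\top)\|_*\le\Big(\sum_i\|b_i\|^2\|b_i'\|^2\Big)^{1/2}\Big(\sum_j\|f_j\|^2\|f_j'\|^2\Big)^{1/2},\tag{2}$$

because the entries on the left are $\langle b_i\otimes b_i',f_j\otimes f_j'\rangle$. Taking $B',F'$ to be balanced SVD factors of a matrix $X$ gives

$$\|(BF^\top)\circ X\|_*\le\max_i\|b_i\|\,\max_j\|f_j\|\,\|X\|_*.\tag{3}$$

For $B\in\mathbb R^{d_1\times d_2}$ and matrices $K_1,\dots,K_n$, working one coordinate at a time gives

$$\sum_i\Big\|\sum_{j\sim i}B_{ij}K_j\Big\|_F^2\le\|B\|^2\sum_j\|K_j\|_F^2.\tag{4}$$

### 2.2 Low-Rank Matrix Completion

Let $M^\star=\tilde U\Sigma\tilde V^\top$ be a compact SVD.

**Definition 1** (Incoherence)**.** *$M^\star$ is $\beta$-incoherent if all rows of $\tilde U$ and $\tilde V$ have squared norm at most $\beta r/d$.*

For rectangular matrices, this convention absorbs the aspect ratio into $\beta$. Put

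$$A=\beta r\sigma_1,\qquad\alpha=A/d,\qquad Z^\star=\binom{\tilde U}{\tilde V}\Sigma^{1/2}.$$

The rows of $Z^\star$ satisfy $\|z_i^\star\|^2\le\alpha$, so $|M^\star_{ij}|\le\alpha$.

### 2.3 Semi-Random Matrix Completion

**Definition 2** (Semi-Random Sampling)**.** *The set $\Omega_0$ contains each entry independently with probability $p$. An adversary who knows $M^\star$ and $\Omega_0$ chooses $\Omega\supseteq\Omega_0$. The measurements on $\Omega$ are drawn afterwards, and $\Omega_0$ is not disclosed.*

This is the model of Gao et al. (2026). The hidden weights $W^0=p^{-1}\mathbf 1_{\Omega_0}$ appear only in the analysis.

### 2.4 Regularity Conditions on Loss Functions

Each measurement defines a loss $\ell_{ij}$. We scale the losses so that their common lower curvature bound is one.

**Condition 1** (Curvature)**.** *Each $\ell_{ij}$ is $C^2$, with $1\le\ell_{ij}''\le L$ on $[-\alpha,\alpha]$.*

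**Condition 2** (Scores)**.** *Given $(\Omega_0,\Omega)$, the scores $b_{ij}=\ell_{ij}'(M^\star_{ij})$ are independent and centered, and $\mathbb E\exp(d|b_{ij}|/\nu)\le2$ for a known $\nu>0$.*

These are the two properties that Gao et al. verify in their applications. We extend $\ell_{ij}$ beyond $\pm\alpha$ by its second-order Taylor polynomials there, so that Condition 1 holds on $\mathbb R$. Let $Y_{ij}$ be its minimizer, and subtract a constant so that $\ell_{ij}(Y_{ij})=0$. Then

$$|Y_{ij}-M^\star_{ij}|\le|b_{ij}|,\qquad0\le\ell_{ij}(x)\le\tfrac L2(x-Y_{ij})^2.\tag{5}$$

### 2.5 Preprocessing and Objectives

Let $\epsilon=C_1/\sqrt{pd}$, where $C_1\ge1$ is the absolute constant of Lemma 1. For $c\in\{1,3\}$, let $\mathcal W_c$ be the compact convex set of matrices $W$ supported on $\Omega$ with

$$0\le W_{ij}\le1/p,\qquad\text{line sums at most }2cd,\qquad\|W-J\|\le c\epsilon d.$$

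The preprocessing picks any $\bar W\in\mathcal W_1$ as a function of $\Omega$. This is a semidefinite feasibility problem.

Fix a width $k\ge r$, a threshold $\theta>0$ and a parameter $\lambda\ge1$. Set

$$\Gamma=1+A/\theta,\qquad\tau=40\nu\log d/d,\qquad m=\lceil\log_2d\rceil,\qquad\delta=1/600.$$

The variables are $Z=\binom UV\in\mathbb R^{n\times k}$, with rows $z_i$, and $t\in\mathbb R^n$. Write $X=UV^\top$. The *guard* and the regularizer are

$$\mathcal P(X,t)=\frac1m\sum_{(i,j)\in\Omega}\frac{(X_{ij}-Y_{ij})^{2m+2}}{s_{ij}^m}+d\|t\|^2,\qquad s_{ij}=\tau^2+t_i^2+t_j^2,$$

$$\mathcal R(Z)=\frac18\|U^\top U-V^\top V\|_F^2+\sum_ih(\|z_i\|^2)+\operatorname{tr}\varphi(Z^\top Z).$$

Here $h(x)=0$ for $x\le\alpha$ and $h'(x)=d(x-\alpha)^2/x$ for $x\ge\alpha$. Also $\varphi(0)=0$ and $\varphi'(x)=\frac\theta{24}(1-x/\theta)_+^2$. Thus $h$ is $C^2$ with $0\le h''\le d$, and $\varphi$ is concave.

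For a sufficiently large absolute constant $C_0$, let

$$f(Z,t,W)=\sum_{(i,j)\in\Omega}W_{ij}\ell_{ij}(X_{ij})+C_0\mathcal P(X,t)+\mathcal R(Z).$$

The **frozen objective** is $f(Z,t,\bar W)$, minimized over $(Z,t)$.

To let the weights move, define

$$D_i(W,Z)=\sum_{j\sim i}(1-W_{ij})z_jz_j^\top,\qquad\Psi(W,Z)=\sum_i\big\|(D_i(W,Z)-\delta\theta I)_+\big\|_F^2.$$

The matrix $D_i$ is the curvature missing at vertex $i$. The $i$-th term of $\Psi$ is its squared distance from the convex set $\{B:B\preceq\delta\theta I\}$.

Let $\gamma(0)=\gamma'(0)=0$ and $\gamma''(x)=1/(|x|+1/d)$, and put

$$\Phi(W,Z)=T_1\sum_{(i,j)\in\Omega}\gamma(W_{ij}-\bar W_{ij})+T_2\Psi(W,Z),\qquad T_1=24L\lambda\tau^2,\quad T_2=\frac{\lambda dT_1}{\theta^2}.$$

The **full objective** is $f(Z,t,W)+\Phi(W,Z)$, minimized over $(Z,t)$ and $W\in\mathcal W_3$. It is convex in $W$. Both objectives are continuous and coercive, so both have local minima.

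## 3 OUR RESULTS

Define *reference weights* $W^\dagger$ as follows. For the frozen objective, $W^\dagger=\bar W$. For the full objective, $W^\dagger$ is the unique minimizer of the strictly convex function $\Phi(\cdot,Z^\star)$ on $\mathcal W_3$. In neither case does $W^\dagger$ depend on the measurements.

The next lemma, proved in Appendix D, is our only use of randomness.

**Lemma 1** (Concentration)**.** *There is an absolute constant $C_1$ such that, if $pd\ge C\log^3d$, the following hold with probability at least $1-1/d$:*

1. *$W^0\in\mathcal W_1$, so the preprocessing is feasible;*
2. *$\|D_i(W^0,Z^\star)\|\le CA\sqrt{\log d/(pd)}$ for all $i$;*
3. *$|b_{ij}|\le\tau/4$ on $\Omega$;*
4. *$\|W^\dagger\circ b\|\le C\epsilon\nu$ for both choices of $W^\dagger$.*

From now on we work on this event and fix a local minimum $(Z,t,W)$. In the frozen case, $W=\bar W$.

Let $O\in\mathbb R^{r\times k}$ be a polar factor of $Z^{\star\top}Z$, with $OO^\top=I$. Put $\bar Z=Z^\star O=\binom{\bar U}{\bar V}$, so that $\bar Z^\top Z\succeq0$. Replacing $Z^\star$ by $\bar Z$ changes neither the nonzero eigenvalues of $D_i$ nor the value of $\Phi$. Define

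$$Q=Z-\bar Z=\binom{Q_U}{Q_V},\qquad G=ZZ^\top,\qquad G^\star=\bar Z\bar Z^\top,\qquad\Delta=G-G^\star,$$

$$E=X-M^\star=E_1+E_2+E_3,\qquad E_1=Q_U\bar V^\top,\quad E_2=\bar UQ_V^\top,\quad E_3=Q_UQ_V^\top.$$

Call a vertex $i$ *heavy* if $\|z_i\|^2>2\alpha$, and let $\mathcal H=\sum_{i\text{ heavy}}\|z_i\|^4$. We will bound

$$\mathcal E=\|\Delta\|_F^2+\theta\|Q\|_F^2+d\mathcal H\ \ge\ \|E\|_F^2.$$

With $q_i$ the rows of $Q$, we also use

$$\mathcal K=\sum_i\big(\alpha\|q_i\|^2+\|q_i\|^4\big),\qquad a_i^2=\sum_{j\sim i}\langle q_i,\bar z_j\rangle^2=\|\Sigma^{1/2}Oq_i\|^2.$$

These satisfy

$$d\mathcal K\le9\Gamma\mathcal E,\qquad\|a\|^2\le\|\Delta\|_F^2,\qquad\|E_1\|_*+\|E_2\|_*\le\sqrt{2r\mathcal E},\qquad\|E_3\|_*\le\mathcal E/\theta.\tag{6}$$

The first holds because $\|q_i\|^2\le3\|z_i\|^2$ on heavy vertices and $\|q_i\|^2\le6\alpha$ elsewhere. The second is standard (Appendix B). The third follows from it, since $E_1,E_2$ have rank at most $r$ and $\|E_1\|_F^2+\|E_2\|_F^2=\|a\|^2$. The fourth follows from $\|E_3\|_*\le\|Q\|_F^2$.

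### 3.1 Optimality Conditions

**Lemma 2** (Guard)**.** *For every $(i,j)\in\Omega$, we have $(X_{ij}-Y_{ij})^2\le2s_{ij}$ and $E_{ij}^2\le3s_{ij}$. The nonnegative matrix $(\partial^2\mathcal P/\partial X_{ij}^2)$ has line sums at most $24md$. Moreover,*

$$\langle\nabla_X\mathcal P,E\rangle\ge d\|t\|^2-\tau^2.$$

*Proof.* On $\Omega$, put $R_{ij}=X_{ij}-Y_{ij}$ and $x_{ij}=R_{ij}^2/s_{ij}$. Set $x_{ij}=0$ elsewhere. As a function of the nonnegative variables $t_i^2$, the guard has partial derivatives $d-\sum_{j\sim i}x_{ij}^{m+1}$. Local minimality gives

$$\sum_{j\sim i}x_{ij}^{m+1}\le d,\qquad\text{with equality if }t_i\ne0.\tag{7}$$

Hence $x_{ij}\le d^{1/(m+1)}\le2$. By (5), $|E_{ij}-R_{ij}|\le\tau/4$, so $E_{ij}^2\le(\sqrt2+\frac14)^2s_{ij}\le3s_{ij}$.

The second derivative in $X_{ij}$ is $\frac{(2m+2)(2m+1)}mx_{ij}^m\le12m(1+x_{ij}^{m+1})$. With (7), this gives the line sums.

Multiplying (7) by $t_i^2$ and summing gives

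$$d\|t\|^2=\sum_\Omega x_{ij}^{m+1}(t_i^2+t_j^2)\le\sum_\Omega x_{ij}^mR_{ij}^2.$$

If $|R_{ij}|\ge\tau/2$, then $R_{ij}E_{ij}\ge R_{ij}^2/2$. Otherwise $x_{ij}^m\le4^{-m}\le d^{-2}$ and $R_{ij}E_{ij}\ge R_{ij}^2/2-\tau^2/32$. Therefore

$$\langle\nabla_X\mathcal P,E\rangle=\frac{2m+2}m\sum_\Omega x_{ij}^mR_{ij}E_{ij}\ge\sum_\Omega x_{ij}^mR_{ij}^2-\tau^2.\qquad\square$$

The regularizer is a function of $G$. With $I_\pm=\operatorname{diag}(I_{d_1},-I_{d_2})$, its gradient in $G$ is

$$S_{\mathcal R}=\tfrac14I_\pm GI_\pm+\operatorname{diag}\big(h'(G_{ii})\big)+\varphi'(G).$$

**Lemma 3** (Regularizer)**.** *We have $\langle S_{\mathcal R},\Delta\rangle\ge\mathcal E/24-\|E\|_F^2-\theta\sum_{l:\sigma_l<\theta}\sigma_l$.*

The proof is in Appendix B. Next we use optimality in $Z$. Put $\eta=45T_2\epsilon^2d^2\mathcal K$.

**Lemma 4** (Second-Order Condition)**.** *We have*

$$\sum_\Omega W_{ij}\ell_{ij}'(X_{ij})E_{ij}+C_0\langle\nabla_X\mathcal P,E\rangle+\langle S_{\mathcal R},\Delta\rangle\le\frac{CC_0(L+\log d)\Gamma}k\,\mathcal E+C\Big(\sqrt{\eta\,\Phi(W,Z)}+\eta\Big).$$

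*The last term is absent for the frozen objective.*

*Proof.* Fix $t$ and $W$, and set $T_2=0$ in the frozen case. We replace two terms of the objective by upper bounds that are tight at $Z$.

First, the concave function $G'\mapsto\operatorname{tr}\varphi(G')$ lies below its linearization at $G$. Second, if $\Pi_i$ is the projection of $D_i(W,Z)$ onto $\{B\preceq\delta\theta I\}$, then

$$\Psi(W,Z')\le\hat\Psi(Z'):=\sum_i\|D_i(W,Z')-\Pi_i\|_F^2.$$

Thus $Z$ is a local minimum of $\phi(Z'Z'^\top)+T_2\hat\Psi(Z')$, where the $C^2$ function $\phi$ is $f$ with its spectral penalty linearized. With $S=\nabla\phi(G)$, the left side of the lemma is $\langle S,\Delta\rangle$.

Since $\Delta=ZQ^\top+QZ^\top-QQ^\top$ and $2SZ+T_2\nabla\hat\Psi=0$,

$$\langle S,\Delta\rangle=-T_2\langle\nabla\hat\Psi,Q\rangle-\langle S,QQ^\top\rangle.\tag{8}$$

For symmetric $H$ we have $\nabla^2\phi(G)[H,H]\le\sum_{i,j\le n}\omega_{ij}H_{ij}^2$, where $\omega$ is symmetric and nonnegative with row sums at most $\Lambda=CC_0(L+\log d)d$. Indeed, the loss, guard, balancing term and row penalty contribute at most $6Ld$, $24C_0md$, $n/4$ and $d$ to each row sum.

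Apply the second-order condition in the directions $\dot Z=ve_l^\top$, where $v$ ranges over the columns of $Q$ and $1\le l\le k$. The first variation of $G_{ij}$ is $v_iZ_{jl}+v_jZ_{il}$, and $\dot Z\dot Z^\top=vv^\top$. Summing over the directions gives

$$0\le2k\langle S,QQ^\top\rangle+4\sum_{i,j}\omega_{ij}\|q_i\|^2\|z_j\|^2+T_2\sum_{\dot Z}\nabla^2\hat\Psi[\dot Z,\dot Z].\tag{9}$$

The middle term is at most $8\Lambda\mathcal K$, because $\|z_j\|^2\le2\alpha+2\|q_j\|^2$ and $2\|q_i\|^2\|q_j\|^2\le\|q_i\|^4+\|q_j\|^4$.

It remains to bound the derivatives of $\hat\Psi$. The first and second variations of $z_jz_j^\top$ are $z_j\dot z_j^\top+\dot z_jz_j^\top$ and $2\dot z_j\dot z_j^\top$. Over our directions, $\sum_{\dot Z}\dot z_j\dot z_j^\top=\|q_j\|^2I_k$. Also $\sum_j\|z_j\|^2\|q_j\|^2\le2\mathcal K$. Apply (4) with $B=J-W$, together with Cauchy–Schwarz. Writing $\Psi=\Psi(W,Z)$, we get

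$$|\langle\nabla\hat\Psi,Q\rangle|\le C\epsilon d\sqrt{\Psi\mathcal K},\qquad\sum_{\dot Z}\nabla^2\hat\Psi[\dot Z,\dot Z]\le C\epsilon d\sqrt{k\Psi\mathcal K}+Ck\epsilon^2d^2\mathcal K.$$

Insert these bounds in (8) and (9), and use $T_2\Psi\le\Phi$ and (6). $\square$

### 3.2 Weighted Regularity Conditions

Call a vertex $i$ *deficient* if $D_i(W^\dagger,Z^\star)\not\preceq2\delta\theta I$, and let $n_{\rm def}$ be the number of such vertices. Our noise-proportional bounds use the hypothesis

$$\theta\le\sigma_r,\qquad\|D_i(W^0,Z^\star)\|\le\delta\theta/2\quad\text{for all }i.\tag{10}$$

**Lemma 5** (Weighted Restricted Strong Convexity)**.** *We always have*

$$\|E\|_F^2-\|E\|_{W^\dagger}^2\le C\epsilon A\sqrt{r\mathcal E}+C\epsilon\Gamma\mathcal E.$$

*Under (10), we also have*

$$\|E\|_F^2-\|E\|_{W^\dagger}^2\le(6\delta+C\epsilon\Gamma)\mathcal E+6d\|t\|^2+d\tau^2n_{\rm def}/\delta.\tag{11}$$

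*Proof.* By (2), each of $E_1\circ E_2$, $E_1\circ E_3$, $E_2\circ E_3$ and $E_3\circ E_3$ has nuclear norm at most $\mathcal K$. Expand $\langle J-W',E\circ E\rangle$ and use (6). For any $W'$ with $\|W'-J\|\le5\epsilon d$, this gives

$$\|E\|_F^2-\|E\|_{W'}^2\le\sum_iq_i^\top D_i(W',\bar Z)q_i+C\epsilon\Gamma\mathcal E,\tag{12}$$

where the sum equals $\langle J-W',E_1\circ E_1+E_2\circ E_2\rangle$.

For the first claim, take $W'=W^\dagger$. Apply (3) to the non-heavy rows of $E_1\circ E_1$ and (2) to the heavy rows:

$$\|E_1\circ E_1\|_*\le\sqrt6\,\alpha\|E_1\|_*+3\alpha\sqrt{d\mathcal H}\le C\alpha\sqrt{r\mathcal E}.$$

The same bound holds for $E_2$, and the claim follows.

For (11), let $\mathcal B=\{i:a_i^2>d\tau^2/\delta\}$, so that $d\tau^2|\mathcal B|\le\delta\|a\|^2$. Let $W'$ equal $W^0$ on entries with an endpoint in $\mathcal B$, and $W^\dagger$ elsewhere. Then $W'-W^0$ is a zero-padded submatrix of $W^\dagger-W^0$, so (12) applies. By Lemma 2 and the line sums of $W^0$,

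$$\|E\|_{W'}^2\le\|E\|_{W^\dagger}^2+6d\tau^2|\mathcal B|+6d\|t\|^2\le\|E\|_{W^\dagger}^2+6\delta\|a\|^2+6d\|t\|^2.\tag{13}$$

For $i\in\mathcal B$, we have $D_i(W',\bar Z)=D_i(W^0,\bar Z)\preceq2\delta\theta I$. For $i\notin\mathcal B$,

$$q_i^\top D_i(W',\bar Z)q_i=q_i^\top D_i(W^\dagger,\bar Z)q_i+\sum_{j\sim i,\,j\in\mathcal B}(W^\dagger-W^0)_{ij}\langle q_i,\bar z_j\rangle^2.$$

The first term is at most $2\delta\theta\|q_i\|^2$ unless $i$ is deficient. In that case it is at most $a_i^2\le d\tau^2/\delta$, since $W^\dagger\ge0$.

In the second term, $\langle q_i,\bar z_j\rangle$ is the inner product of $\Sigma^{1/2}Oq_i$ with a row of $\tilde U$ or $\tilde V$. By (2), the sum of these terms over $i\notin\mathcal B$ is at most

$$C\epsilon d\Big(\sum_{i\notin\mathcal B}a_i^4\Big)^{1/2}|\mathcal B|^{1/2}\,\frac{\beta r}d\le C\epsilon\beta r\|a\|^2\le C\epsilon\Gamma\mathcal E.$$

The last step uses $\beta r\le A/\theta$. Combining these estimates with (12), (13) and (6) proves (11). $\square$

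For the full objective, we must show that $W^\dagger$ has few deficient vertices and that $W$ is close to it. The starting point is that all deficiencies can be repaired cheaply. The proof is in Appendix A.

**Lemma 6** (Repair)**.** *Under (10), $\min_{W'\in\mathcal W_3}\Phi(W',Z^\star)\le T_1m_0$, where $m_0=C\epsilon^2\Gamma^2d^2\log d\ge d$.*

**Lemma 7** (Stability of the Weights)**.** *Consider the full objective and assume (10). Put*

$$w=\sum_\Omega|W_{ij}-W^\dagger_{ij}|,\qquad\Xi=\frac{\tau^2m_0}\lambda+d\|t\|^2+L\lambda^2\eta.$$

*Then each of $d\tau^2n_{\rm def}$, $\ \tau^2w$ and $\sqrt{\eta\,\Phi(W,Z)}+\eta$ is at most $C\Xi$.*

*Proof.* Let $\Phi_0=\Phi(W^\dagger,\bar Z)\le T_1m_0$. Each deficient vertex contributes at least $T_2\delta^2\theta^2$ to $\Phi_0$. Hence $n_{\rm def}\le m_0/(\delta^2\lambda d)$, which is the first claim. We also record that

$$\sqrt{\Phi_0\eta}\le\sqrt{(\tau^2m_0/\lambda)(24L\lambda^2\eta)}\le C\Xi.\tag{14}$$

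We bound $\Phi(W,\bar Z)-\Phi_0$ from both sides.

*Upper bound.* We have $\sum_j\|z_jz_j^\top-\bar z_j\bar z_j^\top\|_F^2\le5\mathcal K$, and distance to a set is 1-Lipschitz. So (4) gives

$$\Big|\sqrt{\Phi(W',Z)}-\sqrt{\Phi(W',\bar Z)}\Big|\le\sqrt\eta\qquad\text{for all }W'\in\mathcal W_3.\tag{15}$$

By convexity, $W$ minimizes the objective over all of $\mathcal W_3$ for the given $(Z,t)$. By (5) and Lemma 2, $0\le\ell_{ij}(X_{ij})\le Ls_{ij}$. Comparing with $W^\dagger$ gives

$$\Phi(W,Z)-\Phi(W^\dagger,Z)\le L\sum_\Omega(W^\dagger_{ij}-W_{ij})_+s_{ij}\le Lu,\qquad u:=\tau^2w+6d\|t\|^2.$$

Using (15) at $W^\dagger$, we obtain

$$\sqrt{\Phi(W,Z)}\le\sqrt{\Phi_0+Lu}+\sqrt\eta.\tag{16}$$

Using (15) at $W$ and squaring, we obtain

$$\Phi(W,\bar Z)-\Phi_0\le2Lu+4\sqrt{\Phi_0\eta}+8\eta.\tag{17}$$

*Lower bound.* Taylor's theorem gives

$$\gamma(x)-\gamma(y)-\gamma'(y)(x-y)\ge\frac{(x-y)^2}{2(|y|+1/d+|x-y|)}.$$

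The minimum of $\gamma(y)-|y|$ is $-(e-2)/d$, so $|y|\le\gamma(y)+1/d$. Therefore

$$\sum_\Omega\big(|W^\dagger_{ij}-\bar W_{ij}|+1/d\big)\le m_0+2d\le3m_0.$$

First-order optimality of $W^\dagger$, convexity of $\Psi(\cdot,\bar Z)$ and Cauchy–Schwarz now give

$$\Phi(W,\bar Z)-\Phi_0\ge\frac{T_1w^2}{2(3m_0+w)}.\tag{18}$$

If $w\le m_0/\lambda$, then $\tau^2w\le\Xi$. Otherwise the right side of (18) is at least $T_1w/(8\lambda)=3L\tau^2w$, and (17) yields

$$L\tau^2w\le12Ld\|t\|^2+4\sqrt{\Phi_0\eta}+8\eta.$$

By (14), in both cases $\tau^2w\le u\le C\Xi$. Finally, (16) gives

$$\sqrt{\eta\,\Phi(W,Z)}\le\sqrt{\Phi_0\eta}+\sqrt{u\cdot L\eta}+\eta\le C\Xi.\qquad\square$$

### 3.3 Error Bounds for Semi-Random Matrix Completion

**Theorem 2** (Semi-Random Error Bounds)**.** *There are absolute constants $C_0,C_\star$ with the following property. Assume Conditions 1 and 2, and*

$$pd\ge C_\star\log^3d,\qquad\theta\ge C_\star\frac{A+\nu}{\sqrt{pd}},\qquad k\ge r+C_\star(L+\log d)\Gamma.$$

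*Then the following hold with probability at least $1-1/d$.*

*(a) Every local minimum of the frozen objective satisfies*

$$\|UV^\top-M^\star\|_F^2=O\Big(\frac{r(\nu^2+A^2)}{pd}+\theta\sum_{l:\sigma_l<\theta}\sigma_l\Big).$$

*(b) If also $\theta\le\sigma_r$ and $pd\ge C_\star\Gamma^2\log d$, every local minimum of the frozen objective satisfies*

$$\|UV^\top-M^\star\|_F^2=O\Big(\frac{\Gamma^2\nu^2\log^2d}{pd}\Big).$$

*(c) If the assumptions of (b) hold and $pd\ge C_\star L^2\lambda^4\Gamma(\nu/\theta)^2\log^2d$, every local minimum of the full objective satisfies*

$$\|UV^\top-M^\star\|_F^2=O\Big(\frac{\nu^2}{pd}\Big(r+\frac{\Gamma^2\log^3d}\lambda\Big)\Big).$$

*Proof.* Condition 1 gives $\ell_{ij}'(X_{ij})E_{ij}\ge E_{ij}^2+b_{ij}E_{ij}$. By Lemmas 1 and 2, $|E_{ij}^2+b_{ij}E_{ij}|\le4s_{ij}$ on $\Omega$. Hence

$$\sum_\Omega W_{ij}\ell_{ij}'(X_{ij})E_{ij}\ge\|E\|_{W^\dagger}^2-C\epsilon\nu\|E\|_*-4\sum_\Omega|W_{ij}-W^\dagger_{ij}|s_{ij}.$$

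The last sum vanishes in the frozen case.

In (b) and (c), Lemma 1 implies (10) when $C_\star$ is large. So in (c), Lemma 7 bounds the last sum by $\tau^2w+12d\|t\|^2\le C\Xi$.

Insert this estimate and Lemmas 2 and 3 into Lemma 4. Use (6) for $\|E\|_*$, and Lemma 7 for the last term of Lemma 4. The result is

$$\begin{aligned}\frac{\mathcal E}{24}+C_0d\|t\|^2\le{}&\|E\|_F^2-\|E\|_{W^\dagger}^2+C\epsilon\nu\sqrt{r\mathcal E}+C_0\tau^2+\theta\sum_{\sigma_l<\theta}\sigma_l\\&+C\Big(\frac{\epsilon\nu}\theta+\frac{C_0(L+\log d)\Gamma}k\Big)\mathcal E+C\Xi,\end{aligned}\tag{19}$$

where $C\Xi$ appears only in (c).

We choose $C_0$ first and $C_\star$ afterwards. By taking $C_\star$ large, we make both $\epsilon\Gamma$ and the coefficient of $\mathcal E$ on the second line as small as we like. Also,

$$C\epsilon\nu\sqrt{r\mathcal E}\le\mathcal E/200+O(r\epsilon^2\nu^2),\qquad\tau^2=O(\epsilon^2\nu^2).$$

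*(a)* Apply the first part of Lemma 5, and use $C\epsilon A\sqrt{r\mathcal E}\le\mathcal E/200+O(r\epsilon^2A^2)$. Moving the multiples of $\mathcal E$ to the left of (19) proves the claim.

*(b)* By (4), $\sum_i\|D_i(\bar W,Z^\star)\|_F^2\le2\epsilon^2d^3\alpha^2$, so $n_{\rm def}\le C\epsilon^2\Gamma^2d$. Apply (11), with $6\delta=1/100$ and $C_0\ge6$. This gives $\mathcal E=O(r\epsilon^2\nu^2+\epsilon^2\Gamma^2d^2\tau^2)$. The claim follows because $r\le\Gamma$.

*(c)* By (11) and Lemma 7,

$$\|E\|_F^2-\|E\|_{W^\dagger}^2\le(1/100+C\epsilon\Gamma)\mathcal E+C\Xi.$$

The total coefficient of $\Xi$ in (19) does not depend on $C_0$. Choose $C_0$ larger than this coefficient, so that the left side absorbs the term $d\|t\|^2$ in $\Xi$. By (6) and the definitions of $T_1,T_2$,

$$L\lambda^2\eta\le CL^2\lambda^4\epsilon^2\Gamma\Big(\frac{d\tau}\theta\Big)^2\mathcal E\le\frac C{C_\star}\,\mathcal E,$$

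so this term is absorbed too. What remains is $\mathcal E=O(r\epsilon^2\nu^2+\tau^2m_0/\lambda)$, which is the claim. $\square$

**Theorem 3** (Minimax Rate)**.** *Assume Conditions 1 and 2. Let $k\ge C'(L+\log d)\beta r\kappa$, where $C'$ is a sufficiently large absolute constant.*

- *If $\nu\ge A$, assume $pd\ge C'\log^3d$. Use the frozen objective with $\theta=\max\{\sigma_r,\,2C_\star\nu/\sqrt{pd}\}$.*
- *If $\nu<A$, assume $pd\ge C'L^2(\beta\kappa)^{11}r^7\log^{14}d$. Use the full objective with $\theta=\sigma_r$ and $\lambda=\Gamma^2\log^3d/r$.*

*Then, with probability at least $1-1/d$, every local minimum satisfies*

$$\|UV^\top-M^\star\|_F^2=O\Big(\frac{r\nu^2}{pd}\Big).$$

*Proof.* In both cases $\Gamma\le2\beta r\kappa$, so the width is sufficient.

In the first case, apply Theorem 2(a). Its last term vanishes if $\theta=\sigma_r$. Otherwise it is at most $r\theta^2=O(r\nu^2/(pd))$.

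In the second case, $\nu/\theta\le\Gamma$. All assumptions of Theorem 2(c) then follow once $pd$ is a large multiple of $L^2\Gamma^{11}r^{-4}\log^{14}d$. $\square$

**Remark 1.** The same proof allows $\sigma_r$ to be replaced by any known positive lower bound, with $\kappa$ enlarged accordingly. If none is available, take $\theta=C_\star(A+\nu)/\sqrt{pd}$ in Theorem 2(a). This gives error $O(r(\nu^2+A^2)/(pd))$ at width $r+O((L+\log d)\sqrt{pd})$.

## 4 APPLICATIONS TO NOISY AND 1-BIT MATRIX COMPLETION

The statements in this section are proved in Appendix C.

**Corollary 1** (Semi-Random Noisy Matrix Completion)**.** *Suppose we observe $M^\star_{ij}+N_{ij}$, where the $N_{ij}$ are independent and centered with $\mathbb E\exp(d|N_{ij}|/\nu)\le2$. For the quadratic loss, Theorems 2 and 3 hold with $L=1$. In particular, under the assumptions of Theorem 3, every local minimum has squared error $O(r\nu^2/(pd))$.*

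In the one-bit model, entry $(i,j)$ independently shows $+1$ with probability $g(dM^\star_{ij}/\nu_0)$, and $-1$ otherwise. Put $\rho=A/\nu_0$. On $[-\rho,\rho]$, assume that $g$ is $C^2$ with values in $(0,1)$, and that

$$\frac{|g'|}{g(1-g)}\le s_\rho,\qquad(-\log g)'',\ (-\log(1-g))''\in[\mu_\rho,L_\rho],\qquad\mu_\rho>0.$$

The logistic and probit links satisfy these assumptions for every $\rho$.

**Corollary 2** (Semi-Random One-Bit Matrix Completion)**.** *Let $pd\ge C'\log^3d$. Use the rescaled negative log-likelihood in the frozen objective of Theorem 3, with $L=L_\rho/\mu_\rho$ and $\nu=2\nu_0s_\rho/\mu_\rho$. With probability at least $1-1/d$, every local minimum satisfies*

$$\|UV^\top-M^\star\|_F^2=O\Big(\frac{s_\rho^2}{\mu_\rho^2}\cdot\frac{r\nu_0^2}{pd}\Big).$$

**Remark 2** (Optimality)**.** The rate of Theorem 3 cannot be improved, even when $\Omega=\Omega_0$. Let $d_1=d_2=d$ be a multiple of $r$, let the noise be $N(0,\nu^2/d^2)$, and let $\sigma^2\ge r\nu^2/(pd)$. Every estimator has expected squared error at least $r\nu^2/(16pd)$ on some $9$-incoherent rank-$r$ matrix with singular values in $[\sigma/2,3\sigma/2]$. Lower bounds of this order are standard; see Negahban and Wainwright (2012).

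## A Repairing the Preprocessing Weight Matrix

*Proof of Lemma 6.* For $\chi\in[0,1]^n$, let

$$y_i(\chi)=\Big\|\sum_{j\sim i}\chi_j(\bar W-W^0)_{ij}\,z_j^\star z_j^{\star\top}\Big\|_F.$$

By (4), $\sum_iy_i(\chi)^2\le8\epsilon^2dA^2$ for every $\chi$. Brouwer's fixed point theorem provides a $\chi$ with

$$\chi_i=\frac{\delta\theta/2}{\max\{\delta\theta/2,\ y_i(\chi)\}}\qquad\text{for all }i.$$

Set $W'_{ij}=W^0_{ij}+\chi_i\chi_j(\bar W-W^0)_{ij}$. Each entry lies between $W^0_{ij}$ and $\bar W_{ij}$, so the line sums are at most $4d$. Scaling rows and columns by numbers in $[0,1]$ does not increase the spectral norm, so $\|W'-J\|\le3\epsilon d$. Thus $W'\in\mathcal W_3$.

By (10),

$$\|D_i(W',Z^\star)\|\le\|D_i(W^0,Z^\star)\|+\chi_iy_i(\chi)\le\delta\theta.$$

Hence $\Psi(W',Z^\star)=0$.

A vertex with $\chi_i<1$ has $y_i(\chi)>\delta\theta/2$, so there are at most $C\epsilon^2\Gamma^2d$ such vertices. The matrices $W'$ and $\bar W$ differ only on entries touching them. Therefore $\sum|W'_{ij}-\bar W_{ij}|\le C\epsilon^2\Gamma^2d^2$.

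For $|x|\le1/p\le d$, we have $\gamma(x)\le|x|\log(1+d|x|)\le3|x|\log d$. This gives the bound on $\Phi$. Finally, $m_0\ge d$ because $\epsilon^2d\ge1$. $\square$

## B Properties of the Factorization and the Regularizer

*Proof that $\|a\|^2\le\|\Delta\|_F^2$.* This computation is from Tu et al. (2016). The matrices $F=\bar Z^\top Q$ and $K=Q^\top Q$ are symmetric. Expanding $\Delta=\bar ZQ^\top+Q\bar Z^\top+QQ^\top$ gives

$$\|\Delta\|_F^2=\|K+\sqrt2F\|_F^2+(4-2\sqrt2)\langle K,\bar Z^\top Z\rangle+(2\sqrt2-2)\langle K,\bar Z^\top\bar Z\rangle.$$

The first two terms are nonnegative, and $\langle K,\bar Z^\top\bar Z\rangle=2\|a\|^2$. $\square$

*Proof of Lemma 3.* We treat the three parts of $S_{\mathcal R}$ in turn.

*Balancing term.* Since $\bar Z^\top I_\pm\bar Z=0$, we have $\langle I_\pm G^\star I_\pm,\Delta\rangle=\langle I_\pm G^\star I_\pm,G\rangle\ge0$. Therefore

$$\tfrac14\langle I_\pm GI_\pm,\Delta\rangle\ge\tfrac14\langle I_\pm\Delta I_\pm,\Delta\rangle=\tfrac14\|\Delta\|_F^2-\|E\|_F^2.$$

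*Row penalty.* Each term $h'(G_{ii})(G_{ii}-G^\star_{ii})$ is nonnegative, because $G^\star_{ii}\le\alpha$. On a heavy vertex it is at least $d(G_{ii}-\alpha)^3/G_{ii}\ge dG_{ii}^2/8$. The total is at least $d\mathcal H/8$.

*Spectral penalty.* We claim that for $x,y\ge0$,

$$(1-x/\theta)_+^2(x-y)\ge(\sqrt x-\sqrt y)^2-\frac3\theta(x-y)^2-2y\,\mathbf 1[y<\theta].\tag{20}$$

There are three cases.

- If $y\ge\theta$, use $(1-x/\theta)_+^2\le|x-y|/\theta$ and $(\sqrt x-\sqrt y)^2\le(x-y)^2/\theta$.
- If $x\le y<\theta$, the left side is at least $-y$, and $(\sqrt x-\sqrt y)^2\le y$.
- If $y<\min(x,\theta)$, use $(1-x/\theta)_+^2\ge1-2x/\theta$ and $(\sqrt x-\sqrt y)^2\le x-y$. Then apply $2x(x-y)\le3(x-y)^2+y^2$.

Let $(x_a,u_a)$ and $(y_b,v_b)$ be complete orthonormal eigensystems of $G$ and $G^\star$. The nonzero $y_b$ are the numbers $2\sigma_l$. Multiply (20) at $(x_a,y_b)$ by $\frac\theta{24}\langle u_a,v_b\rangle^2$ and sum over $a,b$:

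$$\langle\varphi'(G),\Delta\rangle\ge\frac\theta{24}\|G^{1/2}-G^{\star1/2}\|_F^2-\frac18\|\Delta\|_F^2-\theta\sum_{\sigma_l<\theta}\sigma_l.$$

Since $\|Z^{\star\top}Z\|_*=\|G^{\star1/2}G^{1/2}\|_*\ge\operatorname{tr}(G^{\star1/2}G^{1/2})$, we have

$$\|Q\|_F^2=\operatorname{tr}G+\operatorname{tr}G^\star-2\|Z^{\star\top}Z\|_*\le\|G^{1/2}-G^{\star1/2}\|_F^2.$$

Adding the three parts proves the lemma. $\square$

## C Omitted Proofs From Section 4

*Proof of Corollary 1.* The loss $\frac12(x-M^\star_{ij}-N_{ij})^2$ has second derivative $1$ and score $-N_{ij}$. So Conditions 1 and 2 hold. $\square$

*Proof of Corollary 2.* Multiply the negative log-likelihood by $\nu_0^2/(d^2\mu_\rho)$. Condition 1 then holds with $L=L_\rho/\mu_\rho$. The scores are independent, centered and bounded by $\nu_0s_\rho/(d\mu_\rho)=\nu/(2d)$, which gives Condition 2.

The function $-g'/g$ increases by at least $2\rho\mu_\rho$ over $[-\rho,\rho]$ and is bounded there by $s_\rho$ in absolute value. Hence $\rho\mu_\rho\le s_\rho$, and so $\nu\ge A$. The first case of Theorem 3 applies. $\square$

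*Proof of Remark 2.* Let the columns of $F\in\mathbb R^{d\times r}$ be the normalized indicators of $r$ equal blocks. Put $\zeta=\nu/(2d\sqrt p)$, and let $M_B=(\sigma F+\zeta B)F^\top$ for $B\in\{\pm1\}^{d\times r}$.

Since $\zeta\sqrt{dr}\le\sigma/2$, the singular values of $M_B$ lie in $[\sigma/2,3\sigma/2]$. The rows of $\sigma F+\zeta B$ have norm at most $\frac32\sigma\sqrt{r/d}$, so $M_B$ is $9$-incoherent.

If $B$ and $B'$ differ in one sign, the two laws of the data have Kullback–Leibler divergence $2pd^2\zeta^2/\nu^2=1/2$. Their total variation distance is thus at most $1/2$. For any estimate $\hat M$, the error $\|\hat M-M_B\|_F^2$ is at least $\zeta^2$ times the Hamming distance between $B$ and the signs of $\hat MF-\sigma F$. Assouad's lemma bounds the worst-case risk below by $dr\zeta^2/4=r\nu^2/(16pd)$. $\square$

## D Matrix Concentration Bounds

**Fact 1** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation)**.** *Let $B\in\mathbb R^{d_1\times d_2}$ have independent centered entries bounded by $K$, whose variances have line sums at most $v^2$. Then $\|B\|\le C(v+K\sqrt{\log d})$ with probability at least $1-d^{-3}$.*

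**Fact 2** (Matrix Bernstein; Tropp, 2012, Theorem 1.6)**.** *Let $B_j$ be independent centered symmetric matrices of order at most $d$, with $\|B_j\|\le K$ and $\|\sum_j\mathbb EB_j^2\|\le v^2$. Then $\|\sum_jB_j\|\le C(v\sqrt{\log d}+K\log d)$ with probability at least $1-d^{-4}$.*

*Proof of Lemma 1.* We show that each item fails with probability $O(d^{-3})$. This suffices, since $d\ge pd\ge C\log^3d$ forces $d$ to be large.

1. Chernoff's bound controls the line sums of $W^0$. Fact 1, with $v^2=d/p$ and $K=1/p$, gives $\|W^0-J\|\le C_1d/\sqrt{pd}$.

2. Apply Fact 2 with $K=\alpha/p$ and $v^2=d\alpha^2/p$, and take a union bound over the vertices.

3. Condition 2 gives $\Pr(|b_{ij}|>\tau/4)\le2d^{-10}$. Take a union bound over $\Omega$.

4. Condition on $(\Omega_0,\Omega)$ satisfying item 1. This fixes $W^\dagger\in\mathcal W_3$. Let $b'_{ij}=b_{ij}\mathbf 1[|b_{ij}|\le\tau/4]$. By Cauchy–Schwarz, $|\mathbb Eb'_{ij}|\le C\nu d^{-6}$, so $\|W^\dagger\circ\mathbb Eb'\|\le C\nu d^{-5}$. The squared entries of $W^\dagger$ have line sums at most $6d/p$. Fact 1 therefore applies to $W^\dagger\circ(b'-\mathbb Eb')$ with $v^2=C\nu^2/(pd)$ and $K=\tau/p$, and gives
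$$\|W^\dagger\circ b'\|\le C\nu\Big(\frac1{\sqrt{pd}}+\frac{\log^{3/2}d}{pd}\Big)\le C\epsilon\nu.$$
On the event of item 3, $b'=b$. $\square$
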